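\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\ea}{\epsilon_{\mathrm{app}}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\nt}[1]{\lVert #1\rVert_\theta}

\title{Mixing Time Is a Lower-Order Cost for\\ Average Reward Actor-Critic Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study average reward reinforcement learning from one trajectory, with a general
policy parametrization and a linear critic. For this problem, Ganesh, Mondal and
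Aggarwal proved a global convergence rate of $\tO(\tm^3/\sqrt T)$ up to approximation
errors, where $T$ is the horizon and $\tm$ is the mixing time. Under their assumptions
we obtain the rate $\tO(1/\sqrt T+\tm/T)$, without knowledge of $\tm$. The leading
term involves neither the mixing time nor the smoothness constant of the objective.
The sample complexity improves from $\tO(\tm^6\epsilon^{-2})$ to
$\tO(\epsilon^{-2}+\tm\epsilon^{-1})$, which we show is optimal up to logarithms for
$\epsilon\le1/\tm$. The main step shows that the usual assumptions on the critic
already bound the long-run variance of the policy gradient estimate, however slowly
the chain mixes.
\end{abstract}

\section{Introduction}

In average reward Reinforcement Learning (RL), the agent learns from a single
trajectory that is never reset. Consecutive observations are dependent, and the mixing
time $\tm$ measures how long the dependence lasts. When the state space is large, a
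standard approach is the Actor-Critic (AC) method, which pairs a parametrized policy
with an approximate value function learned by Temporal Difference (TD) updates.

Ganesh, Mondal and Aggarwal \cite{GMA} showed that an AC method with a linear critic
converges globally at the rate $\tO(\tm^3/\sqrt T)$, up to approximation errors. This
settles the exponent of $T$, but the bound is informative only once $T$ exceeds
$\tm^6$. Later work has carried the $T^{-1/2}$ rate to other settings
(Table~\ref{tab}). To our knowledge, none of it separates that rate from the speed of
mixing. There is an apparent obstacle to doing so. A trajectory of length $T$ contains
about $T/\tm$ independent states, and the policy gradient is an average over states.
This suggests a limit of $\sqrt{\tm/T}$ even for a perfect critic.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}\em
Must the mixing time multiply the $T^{-1/2}$ term in the global convergence rate of
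average reward actor-critic methods?
\end{minipage}}
\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Algorithm & Global convergence & Setting\\
\midrule
MAC \cite{Patel} & $\tO(\sqrt{\tm}\,T^{-1/4})$ & linear critic\\
MLMC-NAC \cite{GMA} & $\tO(\tm^3\,T^{-1/2})$ & linear critic\\
NAC-B \cite{GA} & $\tO(T^{-1/2})$, hitting times held fixed & unichain\\
HiMLMC-PD-NAC \cite{NA} & $\tO(T^{-1/2})$, mixing time held fixed & neural critic\\
Exploratory NPG \cite{Naskar} & $\tO(T^{-1/2})$, mixing rate held fixed & exploratory fit\\
\midrule
This work (Theorems \ref{thm:main}, \ref{thm:free}) & $\tO(T^{-1/2}+\tm T^{-1})$ & as in \cite{GMA}\\
\bottomrule
\end{tabular}
\caption{Rates for general policy parametrization, up to approximation errors.}
\label{tab}
\end{table}

\noindent\textbf{Our Contribution:} We show that it need not. The algorithm is a
Natural Actor-Critic with Burn-In (BI-NAC), and the results are as follows.
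\begin{itemize}[leftmargin=*,itemsep=2pt]
\item Theorem~\ref{thm:main} gives the rate $\tO(1/\sqrt T+\tm/T)$ with explicit
dependence on all other parameters. Theorem~\ref{thm:free} attains it at every horizon
without knowing $\tm$ or the smoothness constant.
\item Theorem~\ref{thm:var} removes the obstacle above. The long-run variance of the
policy gradient estimate is governed by a Poisson equation whose solution is the
derivative of the value function in the policy parameter. The value functions of
nearby policies all lie close to the span of the critic features, so a finite
difference of them does too. On that span, the standard conditioning assumption on the
critic acts as a Poincar\'e inequality and takes the place of mixing.
\item Smoothness of the objective, assumed in \cite{GMA}, affects only our lower-order
term. It can be dropped at the price of a term $\tO(\tm^{3/2}\sqrt{\ea}/T)$, where
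$\ea$ is the critic approximation error.
\item Theorem~\ref{thm:lower} shows that $\Omega(\epsilon^{-2}+\tm)$ transitions are
needed for accuracy $\epsilon$.
\end{itemize}

\noindent\textbf{Related works:} Two lines of research are closest to ours.

\smallskip\noindent\textbf{Average reward RL with parametrized policies:} We use the
nested loops of \cite{GMA}, and their observation that the bias of the critic should
be tracked separately from its mean square error. The policy update is analyzed by the
potential argument of \cite{AKLM}, in the form given in \cite{MA,GMA}. Batched inner
loops are used in \cite{GA}. Naskar et al.\ \cite{Naskar} recently showed that Fisher
non-degeneracy and a bound on the transferred approximation error, when both are
imposed on all of $\R^d$, make every policy in the class nearly optimal. They respond
by changing the update direction, which leads to assumptions that are not comparable
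with ours. We keep the natural gradient, constrain the approximation error only along
the run, and prove that a local condition suffices for this
(Proposition~\ref{prop:local}).

\smallskip\noindent\textbf{The cost of Markovian data:} Mixing is known to enter only
through a burn-in for tabular Q-learning under a fixed behavior policy \cite{Li} and
for realizable regression \cite{ZT}. The leading noise there is a martingale. For
agnostic regression a multiplicative factor $\tm$ is unavoidable in general
\cite{Nagaraj}, and that paper also analyzes the discarding of samples. The regression
that defines the natural gradient is not assumed realizable here, and its noise is not
a martingale. We measure value errors in the Dirichlet seminorm, following Ollivier
\cite{Ollivier}, who showed that it controls the bias of the policy gradient, and Liu
and Olshevsky \cite{LO}.

\section{Setup}

Consider a Markov Decision Process (MDP) with a possibly infinite state space
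$\mathcal S$, a finite action space $\mathcal A$, rewards $r(s,a)\in[0,1]$, transition
kernel $P$ and an arbitrary initial distribution. The policies are $\pi_\theta$,
$\theta\in\R^d$, and $P_\theta$ is the state kernel under $\pi_\theta$.

\begin{assumption}\label{a:mix}
Each $P_\theta$ has a stationary distribution $d^\theta$, and there is an integer
$\tm\geq 1$ with $\|P_\theta^{\tm}(s,\cdot)-d^\theta\|_{\mathrm{TV}}\le1/4$ for all
$s,\theta$. There is an optimal policy $\pi^*$ with a stationary distribution $d^*$.
\end{assumption}

This allows transient states, and it implies
$\|P_\theta^t(s,\cdot)-d^\theta\|_{\mathrm{TV}}\le2^{-\lfloor t/\tm\rfloor}$
\cite[Section 4.5]{LP}. Let $\E_\theta$ be the expectation over a stationary
transition $z=(s,a,s')$, that is, $s\sim d^\theta$, $a\sim\pi_\theta(\cdot|s)$ and
$s'\sim P(\cdot|s,a)$. Let $\E_*$ be the same for $\pi^*$. We write $|\cdot|$ for the
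Euclidean norm and $\nt f^2=\E_\theta|f|^2$. For a function of the state, set
$\D f(z)=f(s')-f(s)$. By stationarity, for scalar $f$,
\begin{equation}\label{eq:dir}
\nt{\D f}^2=2\,\E_\theta\big[f(s)\,(I-P_\theta)f(s)\big],\qquad \nt{\D f}\le2\nt f .
\end{equation}

The average reward is $J(\theta)=\E_\theta[r]$, its optimal value is $J^*=\E_*[r]$,
and the gap is $\Delta(\theta)=J^*-J(\theta)\in[0,1]$. The value function $V^\theta$ is
the bounded solution, unique up to a constant, of Bellman's equation
\begin{equation}\label{eq:bell}
\E_\theta[\delta_\theta\mid s]=0\ \text{ for all }s,\qquad
\delta_\theta(z)\coloneqq r(s,a)-J(\theta)+\D V^\theta(z).
\end{equation}
The advantage is $A^\theta(s,a)=\E_\theta[\delta_\theta\mid s,a]$ and the score is
$\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. The policy gradient theorem
\cite{Sutton} states that
\begin{equation}\label{eq:pg}
\nabla J(\theta)=\E_\theta[g_\theta],\qquad
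g_\theta(s)\coloneqq\E_\theta[\delta_\theta\psi_\theta\mid s].
\end{equation}
With the Fisher matrix $F_\theta=\E_\theta[\psi_\theta\psi_\theta^\top]$, the Natural
Policy Gradient (NPG) is $\omega^*_\theta=F_\theta^{-1}\nabla J(\theta)$. The critic
uses a feature vector $\phi(s)$ with $|\phi(s)|\le1$. Its target is the TD fixed point
\[
\zeta_\theta=M_\theta^{-1}\E_\theta[(r-J(\theta))\phi(s)],\qquad
M_\theta=\E_\theta\big[\phi(s)(\phi(s)-\phi(s'))^\top\big].
\]
Both inverses exist under the assumptions of Section~\ref{sec:main}.

\section{Proposed Algorithm}

BI-NAC reads the trajectory in \emph{blocks}. To collect a block of length $n$, it runs
the current policy for $2n$ steps and keeps the last $n$ transitions
$z_0,\dots,z_{n-1}$. The block average is $\hE[f]=\frac1n\sum_{t<n}f(z_t)$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1} (BI-NAC). Input: $\theta_0$, step sizes $\alpha,\gamma$, integers
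$n,H,K$.\\ For $k=0,\dots,K-1$, act with $\pi_{\theta_k}$ and do the following.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Average reward and critic estimation.} Set $\zeta^0=0$. For
$j=0,\dots,2H-1$, collect a block and set $\eta^j=\hE[r]$. Then collect another block
and set
\[
\zeta^{j+1}=\zeta^j+\tfrac14\,\hE\big[(r-\eta^j+\D\phi^\top\zeta^j)\,\phi(s)\big].
\]
Let $\bar\zeta=\frac1H\sum_{j=H}^{2H-1}\zeta^j$.
\item \emph{NPG estimation.} Set $\omega^0=0$. For $j=0,\dots,H-1$, collect a block and
set
\[
\omega^{j+1}=\omega^j-\gamma(\hat F\omega^j-\hat g),\qquad
\hat F=\hE[\psi_{\theta_k}\psi_{\theta_k}^\top],\quad
\hat g=\hE\big[(r+\D\phi^\top\bar\zeta)\,\psi_{\theta_k}\big].
\]
\item \emph{Policy update.} Set $\omega_k=\omega^H$ and
$\theta_{k+1}=\theta_k+\alpha\omega_k$.
\end{enumerate}
\end{minipage}}
\end{center}

An epoch uses $N=10Hn$ transitions. We use a burn-in in place of the multi-level Monte
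Carlo estimates of \cite{GMA} because our variance bound concerns blocks that start in
stationarity. The inner loops have logarithmic length and constant step sizes, so
their bias decays geometrically.

\section{Main Results}\label{sec:main}

Assumptions \ref{a:app}, \ref{a:lam}, \ref{a:score} and \ref{a:fisher} below are
imposed at all parameters.

\begin{assumption}\label{a:app}
$\frac12\mathrm{Var}_{s\sim d^\theta}\big(V^\theta(s)-\phi(s)^\top\zeta_\theta\big)\le\ea$.
\end{assumption}
\begin{assumption}\label{a:lam}
There is $\lambda\in(0,1]$ such that $x^\top M_\theta x\ge\lambda|x|^2$ for all $x$.
\end{assumption}
\begin{assumption}\label{a:bias}
Let $B(\theta)=\E_*[A^\theta-\psi_\theta^\top\omega_\theta^*]$. The iterates satisfy
$\frac1K\sum_{k<K}\E[B(\theta_k)]\le\sqrt{\eb}$.
\end{assumption}
\begin{assumption}\label{a:score}
For all $(s,a)$, $|\psi_\theta|\le G_1$ and
$|\psi_\theta-\psi_{\theta'}|\le G_2|\theta-\theta'|$.
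\end{assumption}
\begin{assumption}\label{a:fisher}
There is $\mu>0$ such that $F_\theta\succeq\mu I$.
\end{assumption}

\noindent\textbf{Comments on the assumptions:} Each is implied by its counterpart in
\cite{GMA}. There, Assumption~\ref{a:app} has the mean square in place of the variance.
Assumption~\ref{a:bias} is there a bound on
$\sup_\theta\frac12\E_*[(A^\theta-\psi_\theta^\top\omega^*_\theta)^2]$, which gives
ours with $\eb$ doubled. Signed errors of our kind appear in \cite{AKLM,Naskar}.

Put $G^2=G_1^2+G_2$ and $\kappa=G^2/\mu$. Taking the trace of $F_\theta$ shows that
$d\le G_1^2/\mu\le\kappa$. Let
$\Phi(\theta)=\E_{s\sim d^*}\mathrm{KL}(\pi^*(\cdot|s)\|\pi_\theta(\cdot|s))$, and fix
$\Phi_0\ge\max\{1,\Phi(\theta_0)\}$. For a horizon $T\ge2$, take an integer
$\ell\ge\log_2(\kappa^2T^4)$, by default the smallest one, and set
\begin{equation}\label{eq:par}
H=\lceil8\ell(\kappa+\lambda^{-1})\rceil,\qquad \gamma=\frac{\ell}{\mu H},\qquad
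K=\lfloor T/N\rfloor,\qquad n_0=8\,\tm\ell^2+18H .
\end{equation}
Let $L$ be the smoothness constant of $J$, where $L=\infty$ is allowed, and define
\[
L_\star=\min\big\{L,\;G^2(\lambda^{-1}+\sqrt{n_0\ea})\big\}.
\]
The symbol $\lesssim$ hides absolute constants only, and $C$ denotes such a constant.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:mix}--\ref{a:fisher} hold. Let $n\ge n_0$, $N\le T$ and
$\Lambda\ge C_\star(\kappa^3+\kappa L_\star/\mu)$, where $C_\star\geq 1$ is a suitable
absolute constant. Run Algorithm 1 with \eqref{eq:par} and
\begin{equation}\label{eq:alpha}
\alpha=\min\Big\{\frac1\Lambda,\ \frac{\lambda N}{\kappa}\sqrt{\frac{\Phi_0}{\ell T}}\Big\},
\end{equation}
or with any step size between half this value and this value. Then
\[
J^*-\frac1K\sum_{k=0}^{K-1}\E[J(\theta_k)]\ \lesssim\
\sqrt{\eb}+G_1\sqrt{\frac{\ea}{\mu}}
+\frac{\kappa}{\lambda}\sqrt{\frac{\Phi_0\ell}{T}}+\frac{\Lambda\Phi_0Hn}{T}.
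\]
\end{theorem}

Treat $G_1,G_2,\mu,\lambda,\Phi_0,L$ as constants, as in \cite{GMA}. With $n=n_0$, the
last two terms are
\[
\tO\big(1/\sqrt T+\tm/T\big).
\]
The choice $n=\lfloor\sqrt T\rfloor$ uses no information about mixing. It gives
$\tO(1/\sqrt T)$, with no factor of $\tm$, as soon as $T\ge n_0^2=\tO(\tm^2)$.

The other constants do not bound $\tm$. For instance, adding to the state an independent
slow coordinate on which nothing else depends changes none of them. There are also
problems in which slow mixing makes $V^\theta$ large, and an accurate critic then has a
small $\lambda$ (Lemma~\ref{lem:basic}). The bound improves in that case too. Its
leading term is linear in $1/\lambda$, whereas the coefficient of $T^{-1/2}$ derived in
\cite{GMA} contains a term of order $\tm\lambda^{-6}$.

To cover all horizons without tuning, we use the following selection procedure. Let
$T'=\lfloor T/(3\ell^2)\rfloor$. For each pair $(n,\alpha)=(2^i,2^{-j})$ with integers
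$0\le i,j\le\log_2T$, run Algorithm 1 from $\theta_0$ with horizon $T'$ and the same
$\ell$. Draw a candidate uniformly from $\theta_0,\dots,\theta_{K-1}$, taking
$\theta_0$ if $K=0$. Score each candidate by its average reward on one block of length
$T'$, and return the best one, $\hat\theta$. If $T'=0$, return $\theta_0$. This uses at
most $T$ transitions of one trajectory, and needs none of $\tm,L,\Phi_0,\ea,\eb$.

\begin{theorem}\label{thm:free}
Let $\Lambda$ be as in Theorem~\ref{thm:main}. Let $n^\circ$ be $n_0$ rounded up to a
power of two, and let $\alpha^\circ$ be the value \eqref{eq:alpha} for $(n^\circ,T')$
rounded down to a power of two. Let Assumptions \ref{a:mix}--\ref{a:fisher} hold, with
Assumption~\ref{a:bias} required only of the run $(n^\circ,\alpha^\circ)$. Then, for
every $T\geq 2$,
\[
J^*-\E[J(\hat\theta)]\ \lesssim\ \sqrt{\eb}+G_1\sqrt{\frac{\ea}{\mu}}
+\frac{\kappa\ell^2}{\lambda}\sqrt{\frac{\Phi_0}{T}}+\frac{\ell^2\Lambda\Phi_0Hn_0}{T}.
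\]
\end{theorem}

Thus $\tO(\epsilon^{-2}+\tm\epsilon^{-1})$ transitions give accuracy $\epsilon$ above
the approximation terms. If smoothness is not assumed, the last term is
$\tO((\tm+\tm^{3/2}\sqrt{\ea})/T)$. Its second part is $\tO(\sqrt{\ea})$ once
$T\ge\tm^{3/2}$.

By \cite[Corollary 3.6]{Naskar}, an approximation error that is bounded on all of
$\R^d$ also bounds the initial gap. The next result gives a local condition for
Assumption~\ref{a:bias} that is free of this defect.

\begin{proposition}\label{prop:local}
Let all the assumptions other than Assumption~\ref{a:bias} hold, with $L<\infty$,
$n\ge n_0$ and $N\le T$. Let $b\ge0$ and $\varrho\in(0,1]$, and suppose that
$B(\theta)\le b$ whenever $J(\theta)\ge J(\theta_0)-\varrho$. If, for a sufficiently
large absolute constant $C$,
\[
\varrho\ge4b+C\Big(\kappa\sqrt{\ea}+\frac1T\Big)\quad\text{and}\quad
\frac1\alpha\ge\frac{C\kappa^2(\kappa+L/\mu)H^2\ell^3}{\lambda\varrho^3},
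\]
then Assumption~\ref{a:bias} holds with $\sqrt{\eb}=b+CT^{-2}$.
\end{proposition}

The condition on $\alpha$ does not involve $\tm$. It is met by enlarging $\Lambda$, so
it changes only the lower-order term. Appendix~\ref{app:local} gives an example with
initial gap $1/8$, $\ea=0$, arbitrarily small $b$ and arbitrarily large $\tm$.

Our last result is a lower bound. It applies even if the algorithm is forgiven any
fixed multiple of the approximation error at its own output.

\begin{theorem}\label{thm:lower}
For every $C_0\ge1$ there are $c>0$, a policy class and a feature map with the
following property. Let $T\ge1$ and $\tau\ge3$ be integers, and let an algorithm output
$\hat\theta$ after $T$ transitions. Then some MDP satisfies Assumptions
\ref{a:mix}--\ref{a:lam}, \ref{a:score} and \ref{a:fisher} with $\tm=\tau$, $\ea=0$ and
$G,\mu^{-1},\lambda^{-1},L,\Phi_0$ bounded in terms of $C_0$, and on it
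\[
J^*-\E[J(\hat\theta)]\ \ge\ C_0\big(\E[B(\hat\theta)^2]\big)^{1/2}
+c\big(T^{-1/2}+\mathbf 1\{T\le c\tau\}\big).
\]
\end{theorem}

\section{Proof Outline}\label{sec:outline}

The upper bounds are trivial if $\ea>1/4$, since $G_1^2\ge\mu$. From now on we assume
$\ea\le1/4$, $n\ge n_0$ and $N\le T$, and write
\[
\varepsilon=2\ea+(\kappa T)^{-2}\le1,\qquad \sigma^2=5/\lambda,\qquad
h_0=1/(G\sqrt{n_0}).
\]
Note that $144/\lambda\le n_0\le T$ and $2^{-\ell}\le\kappa^{-2}T^{-4}$.

We analyze the \emph{ideal process}, in which the first retained state of each block is
drawn afresh from $d^{\theta_k}$. Given $\theta_k$, the blocks of an epoch are then
independent and stationary. In the real process, the conditional law of that state is
within $2^{-\ell}$ of $d^{\theta_k}$ in total variation. Coupling block by block gives
\begin{equation}\label{eq:couple}
\big\|\mathrm{Law}_{\rm real}(\theta_0,\dots,\theta_K)
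-\mathrm{Law}_{\rm ideal}(\theta_0,\dots,\theta_K)\big\|_{\mathrm{TV}}\le T2^{-\ell}.
\end{equation}
The statements in this section concern the ideal process. We write $\E_k$ for the
expectation given the history before epoch $k$.

\subsection{Policy update analysis}

We start from the potential inequality of \cite{AKLM,MA,GMA}.

\begin{lemma}\label{lem:update}
For every $k$,
\[
\Delta(\theta_k)\le B(\theta_k)+G_1\big|\E_k[\omega_k]-\omega^*_{\theta_k}\big|
+\frac{\alpha G^2}{2}\E_k|\omega_k|^2+\frac{\Phi(\theta_k)-\E_k\Phi(\theta_{k+1})}{\alpha}.
\]
\end{lemma}

We therefore need a negligible bias. We also need a second moment of order $1/N$, up to
terms proportional to $\Delta(\theta_k)$ or $\varepsilon$. A generic mixing argument
would lose a factor $\tm$ here.

\subsection{Analysis of the Markovian Gradient Noise}

The critic error of a policy is measured under that policy's own stationary
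distribution. To compare two value functions, we first need a change of measure.

\begin{lemma}\label{lem:measure}
If $|\theta'-\theta|\le h_0$ and $f:\mathcal S\to[0,f_{\max}]$, then
$\E_\theta[f]\le3\,\E_{\theta'}[f]+4f_{\max}2^{-\ell}$.
\end{lemma}

A difference of value functions then gives an approximate solution of the Poisson
equation for $g_\theta$, and its size does not depend on $\tm$.

\begin{lemma}\label{lem:poisson}
Let $|v|=1$, $0<h\le h_0$ and $\theta'=\theta+hv$. There are bounded functions $W,R$ of
the state such that
\begin{gather}
(I-P_\theta)W+J(\theta')-J(\theta)=h\,v^\top g_\theta+R,\label{eq:poisson}\\
\nt{\D W}+\sqrt\lambda\,\nt W\lesssim Y,\qquad \nt R\lesssim G^2h^2\sigma+GhY,\label{eq:WR}
\end{gather}
where $Y=\sqrt\varepsilon+\lambda^{-1/2}\big(h\nt{v^\top g_\theta}+G^2h^2\sigma\big)$.
\end{lemma}

We cannot let $h\to0$, because the critic error would be divided by $h$. However, the
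term $(I-P_\theta)W$ gains a factor $n^{-1/2}$ when it is averaged over a block. Taking
$h$ of order $n^{-1/2}$ balances the two effects.

\begin{theorem}\label{thm:var}
For a stationary block of length $n\ge n_0$ under $\pi_\theta$,
\[
\E\big|\hE[g_\theta]-\nabla J(\theta)\big|^2\lesssim
G^2\Big(\frac1{\lambda^2n}+\kappa^2\varepsilon\Big).
\]
\end{theorem}

Taking the mean of \eqref{eq:poisson} instead shows that $J$ is approximately smooth.
This has the following consequence.

\begin{lemma}\label{lem:self}
For every $\theta$, $|\nabla J(\theta)|^2\lesssim L_\star\Delta(\theta)+G^2\varepsilon$.
\end{lemma}

\subsection{Analysis of the NPG Subroutine}

The estimate $\hat g$ is the sum of $\hE[g_\theta]$, a martingale average, and a term
due to the critic. Theorem~\ref{thm:var} handles the first part and
Theorem~\ref{thm:critic} below handles the last.

\begin{theorem}\label{thm:npg}
For every $k$,
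\[
\big|\E_k[\omega_k]-\omega^*_{\theta_k}\big|\lesssim\sqrt{\varepsilon/\mu},\qquad
G^2\,\E_k|\omega_k|^2\lesssim\frac{\kappa L_\star}{\mu}\Delta(\theta_k)
+\frac{\kappa^2\ell}{\lambda^2N}+\kappa^3\varepsilon .
\]
\end{theorem}

\subsection{Analysis of the Critic}

The actor sees the critic only through differences along transitions, so we bound the
critic error in that form.

\begin{theorem}\label{thm:critic}
Let $\theta=\theta_k$ and $y=\phi^\top\bar\zeta-V^\theta$. Then
\[
\E_k\nt{\D y}^2\lesssim\frac1{\lambda n}+\varepsilon,\qquad
\nt{\D\,\E_k[y]}^2\lesssim\varepsilon .
\]
\end{theorem}

Theorem~\ref{thm:main} follows by inserting Theorem~\ref{thm:npg} into
Lemma~\ref{lem:update} and moving the multiple of $\Delta(\theta_k)$ to the left side.

\section{Conclusions}

Under the standard assumptions on a linear critic, the mixing time does not affect the
leading term of the global convergence rate. Up to logarithms, our upper bound
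$\epsilon^{-2}+\tm\epsilon^{-1}$ and lower bound $\epsilon^{-2}+\tm$ agree when
$\epsilon\le1/\tm$ and when $\epsilon$ is a small constant. We have not determined the
sample complexity between these regimes, nor the best dependence on $\kappa$ and
$\lambda$. Theorem~\ref{thm:var} relies on the update being an on-policy gradient, so it
does not cover the exploratory direction of \cite{Naskar}.

\appendix

\section{Properties of Value Functions and Block Averages}

We use the conventions of Section~\ref{sec:outline}, and drop the index $\theta$ when it
is fixed. Choose the additive constant of $V^\theta$ so that
$e_\theta=V^\theta-\phi^\top\zeta_\theta$ has mean zero under $d^\theta$. Then
$\nt{e_\theta}^2\le\varepsilon$. By \eqref{eq:dir} and Assumption~\ref{a:lam},
\begin{equation}\label{eq:poinc}
\nt{\D\phi^\top x}^2=2x^\top M_\theta x\ge2\lambda|x|^2 .
\end{equation}
Let $f(z)$ be a scalar function and $q=\E_\theta[f\psi]$. The function
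$\psi^\top F^{-1}q$ is the orthogonal projection of $f$ onto the span of the
coordinates of $\psi$. Hence
\begin{equation}\label{eq:proj}
\mu|F^{-1}q|^2\le q^\top F^{-1}q\le\nt f^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
For every $\theta$ we have $|\zeta_\theta|\le1/(2\lambda)$, $\nt{V^\theta}\le2/\lambda$,
$\nt{\delta_\theta}\le\sigma$, $|\nabla J(\theta)|\le\nt{g_\theta}\le G\sigma$ and
$|\omega_\theta^*|\le\sigma/\sqrt\mu$. Moreover, $\sup_s|e_\theta(s)|\le T$ and
$|B(\theta)|\lesssim\sqrt\kappa\,T$.
\end{lemma}

\begin{proof}
Since $\nt{r-J}\le1/2$, we have
$\lambda|\zeta_\theta|^2\le\E_\theta[(r-J)\phi^\top\zeta_\theta]\le|\zeta_\theta|/2$.
Thus $\nt V\le1/(2\lambda)+1\le2/\lambda$. By \eqref{eq:dir} and \eqref{eq:bell},
$\nt{\D V}^2=2\E_\theta[V(s)(r-J)]\le2/\lambda$, so
$\nt\delta^2\le1/2+4/\lambda\le\sigma^2$. The bounds on $g$, $\nabla J$ and $\omega^*$
follow from \eqref{eq:pg} and \eqref{eq:proj}.

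Up to a constant, $V(s)=\sum_{t\ge0}(\E[r(s_t,a_t)\mid s_0=s]-J)$, and this series is at
most $2\tm$ in absolute value. So the oscillation of $V$ is at most $4\tm$, and that of
the centered function $e$ is at most $4\tm+1/\lambda\le T$. Finally,
$|B|\le1+4\tm+\sqrt\kappa\,\sigma\lesssim\sqrt\kappa\,T$.
\end{proof}

\begin{lemma}\label{lem:block}
A stationary block of length $n\ge1/\lambda$ satisfies the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E\,\hE[f]=\E_\theta[f]$ and $\E|\hE[f]|^2\le\nt f^2$.
\item $\E\big|\hE\big[f-\E_\theta[f\mid s]\big]\big|^2\le\nt f^2/n$.
\item For a function $W$ of the state,
$\big(\E|\hE[(I-P_\theta)W]|^2\big)^{1/2}\le\nt{\D W}/\sqrt n+2\nt W/n$.
\item $\E(\hE[r]-J)^2\lesssim1/(\lambda n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from stationarity and Jensen's inequality. In (b) the summands are
martingale differences. The average $\hE[\D W]=(W(s_n)-W(s_0))/n$ telescopes. So (c)
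follows from (b) and the classical decomposition
$(I-P_\theta)W=(\D W-\E_\theta[\D W\mid s])-\D W$. Likewise $r-J=\delta-\D V$, which
bounds the left side of (d) by $2\sigma^2/n+8\nt V^2/n^2$.
\end{proof}

\section{Proof of Lemma \ref{lem:update}}

Stationarity of $d^*$ gives $\E_*[\D V^\theta]=0$, so $\E_*[A^\theta]=\Delta(\theta)$.
Therefore
\begin{equation}\label{eq:pdl}
\E_*[\psi_\theta]^\top\omega_\theta^*=\Delta(\theta)-B(\theta).
\end{equation}
By Assumption~\ref{a:score},
\[
\Phi(\theta_k)-\Phi(\theta_{k+1})
=\E_*\Big[\log\frac{\pi_{\theta_{k+1}}(a|s)}{\pi_{\theta_k}(a|s)}\Big]
\ge\alpha\,\E_*[\psi_{\theta_k}]^\top\omega_k-\frac{\alpha^2G_2}{2}|\omega_k|^2 .
\]
Apply $\E_k$, add and subtract $\omega^*_{\theta_k}$, and use \eqref{eq:pdl} together
with $|\E_*[\psi_{\theta_k}]|\le G_1$. \qed

\section{Proof of Lemma \ref{lem:measure}}

Run $\pi_\theta$ for $m=\tm\ell$ steps from $s_0\sim d^\theta$, and let
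$Z=\prod_{t<m}\pi_{\theta'}(a_t|s_t)/\pi_\theta(a_t|s_t)$. Since $mG_2h_0^2\le1$,
Assumption~\ref{a:score} gives
\[
\log Z\ge S-\tfrac12,\qquad S=\sum_{t<m}(\theta'-\theta)^\top\psi_\theta(s_t,a_t).
\]
The terms of $S$ are martingale differences bounded by $n_0^{-1/2}$. Azuma's inequality
yields $\Pr(S\le-\frac12)\le\exp(-n_0/(8m))\le e^{-\ell}$. Outside this event,
$3Z\ge1$. Hence
\[
\E_\theta[f]=\E[f(s_m)]\le3\,\E[Zf(s_m)]+f_{\max}e^{-\ell}.
\]
The quantity $\E[Zf(s_m)]$ is the mean of $f$ after $m$ steps of $P_{\theta'}$ started
from $d^\theta$. It is at most $\E_{\theta'}[f]+f_{\max}2^{-\ell}$. \qed

\section{Proof of Lemma \ref{lem:poisson}}

\emph{Step 1: the identity.} Let $W=V^{\theta'}-V^\theta$ and
$\rho(s,a)=\pi_{\theta'}(a|s)/\pi_\theta(a|s)-1$. We have
$\delta_{\theta'}=\delta_\theta+\D W+J(\theta)-J(\theta')$. Bellman's equation for
$\theta'$ reads $\E_\theta[(1+\rho)\delta_{\theta'}\mid s]=0$. Since
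$\E_\theta[\delta_\theta\mid s]=\E_\theta[\rho\mid s]=0$, this becomes
\begin{equation}\label{eq:u}
(I-P_\theta)W+J(\theta')-J(\theta)=u,\qquad
u(s)\coloneqq\E_\theta[\rho\,(\delta_\theta+\D W)\mid s].
\end{equation}
Setting $R=u-hv^\top g_\theta$ gives \eqref{eq:poisson}.

The log-ratio $\xi=\log(1+\rho)$ satisfies $|\xi|\le G_1h\le1$ and
$|\xi-hv^\top\psi_\theta|\le G_2h^2/2$. Also $|e^\xi-1-\xi|\le\xi^2$. Hence
$|\rho|\le2Gh$ and $|\rho-hv^\top\psi_\theta|\le G^2h^2$. With $X=\nt{\D W}$, we obtain
\begin{equation}\label{eq:R}
\nt R\le G^2h^2\sigma+2GhX .
\end{equation}

\emph{Step 2: a Poincar\'e inequality for $W$.} Write $W=\phi^\top x+\tilde e$, where
$x=\zeta_{\theta'}-\zeta_\theta$ and $\tilde e=e_{\theta'}-e_\theta$.
Lemma~\ref{lem:measure} with $f=e_{\theta'}^2\le T^2$ gives
$\nt{e_{\theta'}}^2\le3\varepsilon+4T^22^{-\ell}\le7\varepsilon$. Thus
$\nt{\tilde e}\le4\sqrt\varepsilon$. By \eqref{eq:poinc} and \eqref{eq:dir},
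$\sqrt{2\lambda}\,|x|\le X+8\sqrt\varepsilon$. As $\nt W\le|x|+4\sqrt\varepsilon$ and
$\lambda\le1$,
\begin{equation}\label{eq:W}
\sqrt{2\lambda}\,\nt W\le X+14\sqrt\varepsilon .
\end{equation}

\emph{Step 3: the energy estimate.} Taking means in \eqref{eq:u} shows that
$(I-P_\theta)W=u-\E_\theta[u]$. By \eqref{eq:dir} and \eqref{eq:W},
\[
X^2\le2\nt W\nt u\le\sqrt{2/\lambda}\,(X+14\sqrt\varepsilon)\,\nt u .
\]
So either $X\le14\sqrt\varepsilon$ or $X\le3\lambda^{-1/2}\nt u$. In both cases,
\eqref{eq:R} gives
\[
X\le14\sqrt\varepsilon+3\lambda^{-1/2}\big(h\nt{v^\top g_\theta}+G^2h^2\sigma+2GhX\big).
\]
Since $Gh\le n_0^{-1/2}\le\sqrt\lambda/12$, the coefficient of $X$ on the right is at
most $1/2$. Therefore $X\le28Y$, and \eqref{eq:WR} follows from \eqref{eq:R} and
\eqref{eq:W}. \qed

\section{Proof of Theorem \ref{thm:var}}

Apply Lemma~\ref{lem:poisson} with $v$ the $i$th coordinate vector and
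$h=1/(G\sqrt{\kappa n})\le h_0$. Let $g_i=v^\top g_\theta$. Centering
\eqref{eq:poisson} gives
\[
h\,(g_i-\partial_iJ)=(I-P_\theta)W-(R-\E_\theta[R]).
\]
Use Lemma~\ref{lem:block}(c) for the first term and Lemma~\ref{lem:block}(a) for the
second. Since $n\ge1/\lambda$ and $Gh\le n^{-1/2}$, the bounds \eqref{eq:WR} yield
\[
\big(\E|\hE[g_i]-\partial_iJ|^2\big)^{1/2}\lesssim\frac{Y}{h\sqrt n}+G^2h\sigma
\lesssim\frac{\sqrt\varepsilon}{h\sqrt n}+\frac{\nt{g_i}}{\sqrt{\lambda n}}+G^2h\sigma .
\]
Squaring and substituting the value of $h$,
\[
\E|\hE[g_i]-\partial_iJ|^2\lesssim\kappa G^2\varepsilon+\frac{\nt{g_i}^2}{\lambda n}
+\frac{G^2\sigma^2}{\kappa n}.
\]
Sum over the $d\le\kappa$ coordinates, and use
$\sum_i\nt{g_i}^2\le G^2\sigma^2=5G^2/\lambda$. \qed

\section{Proof of Lemma \ref{lem:self}}

If $L<\infty$, then
$J^*\ge J(\theta+\nabla J(\theta)/L)\ge J(\theta)+|\nabla J(\theta)|^2/(2L)$. It remains
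to prove the claim with $L_0=G^2(\lambda^{-1}+\sqrt{n_0\ea})$ in place of $L_\star$.

Take the mean of \eqref{eq:poisson}. For every $\theta$, unit vector $v$ and $h\le h_0$,
\[
|J(\theta+hv)-J(\theta)-hv^\top\nabla J(\theta)|\le\nt R
\lesssim G^2h^2/\lambda+Gh\sqrt\varepsilon ,
\]
where we used $\nt{v^\top g_\theta}\le G\sigma$ and $Gh\le1$. Apply this also at
$\theta+hv$ in the direction $-v$, combine the two bounds, and divide by $h$:
\[
|v^\top(\nabla J(\theta+hv)-\nabla J(\theta))|\lesssim G^2h/\lambda+G\sqrt\varepsilon .
\]
A segment of any length $x>0$ splits into at most $1+x/h_0$ pieces of length at most
$h_0$. Moreover, $G\sqrt\varepsilon/h_0=G^2\sqrt{n_0\varepsilon}\lesssim L_0$. Hence
$|v^\top(\nabla J(\theta+xv)-\nabla J(\theta))|\lesssim L_0x+G\sqrt\varepsilon$.
Integrating in the direction of $\nabla J(\theta)$ gives
\[
\Delta(\theta)\ge x\big(|\nabla J(\theta)|-CG\sqrt\varepsilon\big)-CL_0x^2
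\qquad\text{for all }x\ge0 .
\]
Maximizing over $x$ proves the claim. \qed

\section{Proof of Theorem \ref{thm:npg}}

All expectations are conditional on $\theta=\theta_k$. Let $y$ be as in
Theorem~\ref{thm:critic}, so that $r+\D\phi^\top\bar\zeta=\delta+J+\D y$. Since
$\E_\theta[\psi\mid s]=0$, we have $\E_\theta[(\delta+J)\psi\mid s]=g(s)$. Thus
\begin{equation}\label{eq:ghat}
\hat g=\hE[g]+\hE[(\delta+J)\psi-g]+\hE[\psi\,\D y],\qquad
q\coloneqq\E[\hat g\mid\bar\zeta]=\nabla J+\E_\theta[\psi\,\D y].
\end{equation}
Given $\bar\zeta$, the $H$ pairs $(\hat F,\hat g)$ are independent and identically
distributed. Note that $\gamma G^2=\kappa\ell/H\le1/8$ and $\gamma\mu H=\ell$.

\emph{Bias.} Unrolling the mean recursion gives
$\E[\omega^H\mid\bar\zeta]=(I-(I-\gamma F)^H)F^{-1}q$, where
$0\preceq(I-\gamma F)^H\preceq e^{-\ell}I$. This expression is affine in $y$. Average
over $\bar\zeta$, and use \eqref{eq:proj}, Lemma~\ref{lem:basic} and
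Theorem~\ref{thm:critic}:
\[
|\E[\omega^H]-\omega^*|\le e^{-\ell}|\omega^*|+\mu^{-1/2}\nt{\D\,\E[y]}
\lesssim\sqrt{\varepsilon/\mu}.
\]

\emph{Second moment.} For a fixed vector $\omega$, Lemma~\ref{lem:block}(a) gives
$\E|\hat F\omega|^2\le G^2\omega^\top F\omega$. Also
$2\omega^\top q\le\frac12\omega^\top F\omega+2q^\top F^{-1}q$. Put
$Q=\E[|\hat g|^2\mid\bar\zeta]$. Then
\begin{align*}
\E\big[|\omega^{j+1}|^2\bigm|\bar\zeta,\ \omega^j=\omega\big]
&\le|\omega|^2-2\gamma\,\omega^\top F\omega+2\gamma\,\omega^\top q
+2\gamma^2G^2\omega^\top F\omega+2\gamma^2Q\\
&\le(1-\gamma\mu/2)|\omega|^2+2\gamma\,q^\top F^{-1}q+2\gamma^2Q .
\end{align*}
Since $\omega^0=0$, it follows that
$G^2\E|\omega^H|^2\le4\kappa\big(\E[q^\top F^{-1}q]+\gamma\E|\hat g|^2\big)$. By
\eqref{eq:proj} and Theorem~\ref{thm:critic},
\[
\E[q^\top F^{-1}q]\lesssim\frac{|\nabla J|^2}{\mu}+\frac1{\lambda n}+\varepsilon .
\]
In \eqref{eq:ghat}, bound the first term of $\hat g$ by Theorem~\ref{thm:var}, the
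second by Lemma~\ref{lem:block}(b), and the third by Lemma~\ref{lem:block}(a) and
Theorem~\ref{thm:critic}. This gives
\[
\E|\hat g|^2\lesssim|\nabla J|^2+G^2\Big(\frac1{\lambda^2n}+\kappa^2\varepsilon\Big).
\]
Combining these bounds, with $\gamma\le1/\mu$,
\[
G^2\E|\omega^H|^2\lesssim\frac{\kappa}{\mu}|\nabla J|^2+\frac{\kappa}{\lambda n}
+\frac{\kappa^2\ell}{\lambda^2Hn}+\kappa^3\varepsilon .
\]
Since $H\lesssim\kappa\ell/\lambda$, the second term is at most a constant times the
third. Lemma~\ref{lem:self} and $N=10Hn$ complete the proof. \qed

\section{Proof of Theorem \ref{thm:critic}}

Condition on $\theta=\theta_k$ and let $x_j=\zeta^j-\zeta_\theta$. Since
$r-J+\D\phi^\top\zeta_\theta=\delta-\D e$, the critic recursion is
\[
x_{j+1}=x_j-\tfrac14\hat M_jx_j+\tfrac14w_j,\qquad
\hat M_j=-\hE[\phi(s)\D\phi^\top],\quad w_j=\hE[(\delta-\D e+J-\eta^j)\phi(s)].
\]
The pair $(\hat M_j,w_j)$ is independent of $x_j$, and $\E\hat M_j=M$. We have
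$\E w_j=0$ by the definition of $\zeta_\theta$, because $\eta^j$ is unbiased and comes
from a separate block. Apply parts (b), (a) and (d) of Lemma~\ref{lem:block} to the
terms containing $\delta$, $\D e$ and $J-\eta^j$, respectively. This gives
\[
\E|w_j|^2\le\nu\coloneqq C\Big(\frac1{\lambda n}+\varepsilon\Big).
\]
For fixed $x$, Lemma~\ref{lem:block}(a) and \eqref{eq:poinc} give
$|Mx|^2\le\E|\hat M_jx|^2\le2x^\top Mx$. Expanding the square,
\begin{equation}\label{eq:td}
\E|x_{j+1}|^2\le\E|x_j|^2-\tfrac14\E[x_j^\top Mx_j]+\nu/8 .
\end{equation}
As $\lambda H\ge8\ell$ and $|x_0|\le1/\lambda$, Assumption~\ref{a:lam} implies
$\E|x_H|^2\le e^{-2\ell}/\lambda^2+\nu/(2\lambda)$. Sum \eqref{eq:td} over $H\le j<2H$,
and use convexity and \eqref{eq:poinc}:
\[
\E\nt{\D\phi^\top(\bar\zeta-\zeta_\theta)}^2
\le\frac2H\sum_{j=H}^{2H-1}\E[x_j^\top Mx_j]\le\frac8H\E|x_H|^2+\nu\lesssim\nu .
\]
The first claim follows, since $y=\phi^\top(\bar\zeta-\zeta_\theta)-e$ and
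$\nt{\D e}\le2\sqrt\varepsilon$.

For the second claim, note that $\E x_{j+1}=(I-M/4)\E x_j$ and
$|(I-M/4)x|^2\le(1-\lambda/4)|x|^2$. Thus
$|\E x_j|\le e^{-\ell}/\lambda\le\sqrt\varepsilon$ for $j\ge H$, which gives
$\nt{\D\,\E[y]}\le4\sqrt\varepsilon$. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:free}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bar\Delta$ and $\bar B$ be the averages over $k<K$ of $\E\Delta(\theta_k)$ and
$\E B(\theta_k)$ in the ideal process. By \eqref{eq:couple} and Lemma~\ref{lem:basic},
they differ from their real counterparts by at most
$C\sqrt\kappa\,T^22^{-\ell}\le CT^{-2}$. Average Lemma~\ref{lem:update} over $k$, and
use $\Phi\ge0$ and Theorem~\ref{thm:npg}:
\[
\bar\Delta\le\bar B+CG_1\sqrt{\frac\varepsilon\mu}+\frac{\Phi_0}{\alpha K}
+C\alpha\Big(\frac{\kappa L_\star}{\mu}\bar\Delta+\frac{\kappa^2\ell}{\lambda^2N}
+\kappa^3\varepsilon\Big).
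\]
Take $C_\star\geq 2C$. Then $\alpha\le1/\Lambda$ gives
$C\alpha\kappa L_\star/\mu\le1/2$ and
$C\alpha\kappa^3\varepsilon\le\varepsilon\le G_1\sqrt{\varepsilon/\mu}$. Since
$K\ge T/(2N)$,
\begin{equation}\label{eq:final}
\bar\Delta\lesssim\sqrt{\eb}+G_1\sqrt{\frac{\ea}\mu}+\frac1T+\frac{\Phi_0N}{\alpha T}
+\frac{\alpha\kappa^2\ell}{\lambda^2N}.
\end{equation}
For the stated step sizes, the last three terms are together at most a constant times
$\frac\kappa\lambda\sqrt{\Phi_0\ell/T}+\Lambda\Phi_0N/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Let $N^\circ=10Hn^\circ$. If $N^\circ>T'$, the last term of the claimed bound is at
least an absolute constant, and there is nothing to prove. The same is true if
$\alpha^\circ<1/T$, because the claimed bound is at least a constant times
$\Phi_0N^\circ/(\alpha^\circ T')\ge1$. Otherwise $(n^\circ,\alpha^\circ)$ is in the
grid. Theorem~\ref{thm:main} holds for any initial distribution, so with horizon $T'$
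it bounds $\E\Delta(\theta^\circ)$, where $\theta^\circ$ is the candidate of this run.

There are at most $\ell^2$ candidates. Let $\xi_i$ be the difference between the score
of the $i$th candidate and its average reward. Since $T'\ge n_0$, each scoring block is
conditionally within $2^{-\ell}$ of a stationary block in total variation. As
$|\xi_i|\le1$, Lemma~\ref{lem:block}(d) gives $\E\xi_i^2\lesssim1/(\lambda T')$.
Therefore
\[
\E\Delta(\hat\theta)-\E\Delta(\theta^\circ)\le2\,\E\max_i|\xi_i|
\le2\Big(\sum_i\E\xi_i^2\Big)^{1/2}\lesssim\frac{\ell^2}{\sqrt{\lambda T}} .
\]
Adding the two bounds and using $T'\gtrsim T/\ell^2$ proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Policies.} Take $m=\lceil32C_0^2\rceil$ actions and $d=m-2$. The $d$-dimensional
torus embeds smoothly in $\R^{d+1}$. To see this, start with a circle. At each
induction step, translate the embedded torus into the half-space where the last
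coordinate $x$ is positive, and replace $x$ by $(x\cos t,x\sin t)$. The probability
simplex on the actions has dimension $d+1$. So there is a smooth periodic immersion
$\theta\mapsto\pi_\theta$ of $\R^d$ into its interior. We use $\pi_\theta$ in every
state. By compactness, $G$, $\mu^{-1}$, $\Phi_0$ and the second derivatives of
$\pi_\theta$ are bounded in terms of $m$.

\emph{MDPs.} The states are $\bot,0,1$, the initial state is $\bot$, and
$r(s,a)=\phi(s)=\mathbf 1\{s=1\}$. From $\bot$ the chain moves to $0$ with probability
$2/(\tau-1)\le3/\tau$, and otherwise stays. In the $j$th MDP, $1\le j\le m$, action $a$
in state $0$ or $1$ leads to $1$ with probability $\frac12+\beta\mathbf 1\{a=j\}$, and
otherwise to $0$. We take $\beta=1/4$ if $T\le\tau/(3m)$, and $\beta=1/(2m\sqrt T)$
otherwise.

The chain is stationary one step after it reaches $0$. So its distance from
stationarity at time $\tau$ is at most $e^{-2}<1/4$. We have
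$J(\theta)=\frac12+\beta\pi_\theta(j)$, which bounds $L$. On $\{0,1\}$, $V^\theta$
equals $\phi$ up to a constant. Also $M_\theta=J(1-J)\ge3/16$ and $\zeta_\theta=1$, so
$\ea=0$. The optimal policy plays $j$, and the gap is
$\Delta_j(\theta)=\beta(1-\pi_\theta(j))$.

\emph{Approximation error.} On $\{0,1\}$ the advantage is
$\beta(\mathbf 1\{a=j\}-\pi_\theta(j))$. The coordinates of the score span a subspace of
codimension one in the mean-zero functions of $L^2(\pi_\theta)$. Let $q_\theta$ be a
unit vector spanning its orthogonal complement there. The residual
$A^\theta-\psi_\theta^\top\omega_\theta^*$ is the projection of $A^\theta$ on
$q_\theta$, namely $\beta\pi_\theta(j)q_\theta(j)\,q_\theta$. Hence
\[
B_j(\theta)=\beta w_j(\theta),\qquad w_j(\theta)=\pi_\theta(j)q_\theta(j)^2\geq 0,\qquad
\sum_jw_j(\theta)=1 .
\]

\emph{Indistinguishability.} Let $\mathbb P_j$ be the law of the interaction in the
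$j$th MDP, with expectation $\E^j$, and let $\mathbb P_0$ be the law when $\beta=0$. If
$T\le\tau/(3m)$, the chain leaves $\bot$ with probability at most $1/m$. Otherwise, the
chain rule gives
$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le-\frac T2\log(1-4\beta^2)\le4T\beta^2=m^{-2}$,
and Pinsker's inequality applies. In both cases
$\|\mathbb P_j-\mathbb P_0\|_{\mathrm{TV}}\le1/m$. The vectors
$(\pi_{\hat\theta}(j))_j$ and $(w_j(\hat\theta))_j$ are probability vectors, so
\[
\frac1m\sum_j\E^j[\Delta_j(\hat\theta)]\ge\beta\Big(1-\frac2m\Big),\qquad
\frac1m\sum_j\E^j[B_j(\hat\theta)^2]\le\frac{2\beta^2}m .
\]
By concavity of the square root, some $j$ satisfies
\[
\E^j[\Delta_j(\hat\theta)]-C_0\big(\E^j[B_j(\hat\theta)^2]\big)^{1/2}
\ge\beta\big(1-2/m-C_0\sqrt{2/m}\big)\ge\beta/2 .
\]
The theorem follows with $c=1/(4m)$. \qed

\section{Proof of Proposition \ref{prop:local}}\label{app:local}

We work with the ideal process and show that it is unlikely to leave the set
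$\{\Delta\le\Delta(\theta_0)+\varrho\}$.

\emph{Bounded steps.} Let $f=\phi^\top x$. On any block,
\[
x^\top\hat M_jx=\tfrac12\hE[(\D f)^2]+\frac{f(s_0)^2-f(s_n)^2}{2n},\qquad
|\hat M_jx|^2\le\hE[(\D f)^2].
\]
Thus $|(I-\hat M_j/4)x|^2\le(1+\frac1{4n})|x|^2$. Each critic step applies
$I-\hat M_j/4$ and adds a vector of norm at most $1/4$. Since $n\ge H$, we get
$|\bar\zeta|\le H$, and hence $|\hat g|\le3GH$. The matrix $I-\gamma\hat F$ has norm at
most one, so $|\omega_k|\le\Omega\coloneqq3GH\ell/\mu$. By Lemma~\ref{lem:basic} and the
condition on $\alpha$,
\[
|\Delta(\theta_{k+1})-\Delta(\theta_k)|\le\beta\coloneqq3\alpha\sigma\kappa H\ell\le\varrho/4 .
\]

\emph{Drift.} Suppose that $\theta_k$ lies in the band
$\varrho/2<\Delta(\theta)-\Delta(\theta_0)\le\varrho$. Then \eqref{eq:pdl} gives
$G|\omega^*|\ge\varrho/2-b\ge\varrho/4$. Define $\xi\geq 0$ by
$\xi^2=\nabla J^\top\omega^*=\omega^{*\top}F\omega^*$. We have
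$\xi^2\ge\varrho^2/(16\kappa)$ and $|\nabla J|\le G\xi$. By Theorem~\ref{thm:npg},
\[
\big|\nabla J^\top\E_k[\omega_k]-\xi^2\big|\lesssim\xi\sqrt{\kappa\varepsilon},
\]
and the condition on $\varrho$ makes this error at most $\xi^2/2$. Smoothness and the
condition on $\alpha$ now give
\[
\E_k\Delta(\theta_{k+1})-\Delta(\theta_k)\le-\frac{\alpha\varrho^2}{32\kappa}
+\frac{L\alpha^2\Omega^2}2\le-\chi,\qquad \chi\coloneqq\frac{\alpha\varrho^2}{64\kappa}.
\]

\emph{Exit probability.} Suppose an iterate leaves the set. Then there are $k_0$ and
$i\ge1$ such that $\theta_{k_0},\dots,\theta_{k_0+i-1}$ lie in the band and
$\Delta(\theta_{k_0+i})-\Delta(\theta_{k_0})\ge\varrho/4$. The martingale differences
$\Delta(\theta_{k+1})-\E_k\Delta(\theta_{k+1})$ are bounded by $2\beta$, and over these
$i$ steps they sum to at least $\varrho/4+i\chi$. For fixed $(k_0,i)$, Azuma's
inequality bounds the probability of such a sum by
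\[
\exp\Big(-\frac{(\varrho/4+i\chi)^2}{8i\beta^2}\Big)
\le\exp\Big(-\frac{\varrho\chi}{8\beta^2}\Big)\le e^{-2\ell},
\]
again by the condition on $\alpha$. Take a union bound over at most $T^2$ pairs and
apply \eqref{eq:couple}. The real process leaves the set with probability at most
$2T2^{-\ell}$. Since $B\le b$ on the set and $|B|\lesssim\sqrt\kappa\,T$ everywhere,
$\E B(\theta_k)\le b+CT^{-2}$ for all $k<K$. \qed

\medskip\noindent\emph{An example.} Take the states, rewards and features of
Appendix~\ref{app:lower}, with any $\tau\geq 3$. The actions are pairs
$(a,u)\in\{0,1\}\times\{0,1,2\}$. From states $0$ and $1$, the next state is $1$ with
probability $\frac12+\frac a4$, and otherwise $0$. Fix $\iota\in(0,1/128]$. For
$\theta\in\R$, the policy draws $a$ and $u$ independently, with
\[
\Pr(a=1)=p=\frac1{1+e^{-\theta}},\qquad
\Pr(u)=\frac{1+\iota\cos(\theta+2\pi u/3)}3 .
\]
As before, $\ea=0$ and $\lambda=3/16$, while $G$ and $L$ are bounded by absolute
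constants. The Fisher information is $p(1-p)+f(\theta)$ with
$\iota^2/3\le f\le\iota^2$, so $\mu=\iota^2/3$ is admissible. Let $\pi^*$ play $a=1$ and
a uniform $u$. The score of $u$ is at most $2\iota$ in absolute value, and
$\omega^*=p(1-p)/(4(p(1-p)+f))\le1/4$. Therefore
\[
\Delta(\theta)=\frac{1-p}4,\qquad
B(\theta)\le\frac{(1-p)f}{4(p(1-p)+f)}+\frac\iota2\le\frac{\iota^2}{4p}+\frac\iota2 .
\]
Take $\theta_0=0$ and $\varrho=1/16$. The initial gap is $1/8$, and the set in
Proposition~\ref{prop:local} is $\{p\ge1/4\}$. Once $T$ exceeds an absolute constant,
the conditions on $B$ and $\varrho$ hold with $b=\iota$.

\end{document}
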